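# FAILURE OF DIRECTIONAL DIFFERENTIABILITY FOR HYPERBOLIC VARIATIONAL INEQUALITIES AT SMOOTH DISTRIBUTED AND REMOTE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution operator of symmetric hyperbolic systems with constant coefficients and a componentwise $L^1$-type non-smoothness. On the torus, with constant weights and zero initial state, this operator is directionally differentiable at all smooth controls if and only if each non-smooth component obeys a decoupled transport equation. In every other case, the difference quotients fail to converge weakly at some $C^\infty$ control. We then consider the wave equation with dry friction in dimension $d\ge2$, started from a critical equilibrium, on a sufficiently long time interval. Here the failure occurs at arbitrarily small smooth controls whose support surrounds the friction zone without touching it. At these controls, we determine all cluster points of the difference quotients for every direction that vanishes up to a fixed time. They are exactly the linear waves that undergo one impact, at a fixed time and on a fixed set, with an arbitrary measurable restitution coefficient in $[0,1]$. Each of these controls is the unique global minimizer of a tracking problem whose reduced cost is not directionally differentiable there. The proof rests on a Kakeya-type approximation theorem for nonnegative plane waves. Both constructions apply to the time-dependent Bean model, the remote one in a cylindrical geometry.

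**Key words.** hyperbolic variational inequality of the second kind, directional differentiability, skew-adjoint operator, impact law, Kakeya construction, Bean's critical-state model

## 1. Introduction

The sharpest first-order conditions in the optimal control of variational inequalities (VIs) are usually obtained from a directional derivative of the control-to-state map. This method goes back to Mignot [15] and Mignot and Puel [16]. For elliptic VIs of the second kind, see [8, 10]. Among evolution problems, directional differentiability is known for parabolic obstacle problems, by Christof [7] in the unilateral case and by Blomeyer and Christof [3] in the bilateral case. Brokate and Christof [5] proved that it holds for polyhedral sweeping processes precisely when the polyhedron is non-obtuse.

Our starting point is the work of Betz and Yousept [2] on inclusions $\nu y+Ay+\partial\varphi(y)\ni u$ in $L^2$, where

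$$\varphi(y)=\int_\Omega\sum_{i=1}^n\mathfrak g_i(x)|y_i(x)|\,dx,\qquad 0\le\mathfrak g_i\in L^\infty(\Omega).$$

For bounded operators, they prove directional differentiability without any assumption on the solution. For unbounded skew-adjoint $A$, they avoid the question by means of the Yosida approximation. Their unbounded problem is one implicit time step of

$$\partial_ty+Ay+\partial\varphi(y)\ni u,\qquad y(0)=y_0,\qquad A=\sum_{k=1}^dA_k\partial_k .\tag{VI}$$

This class contains the wave equation with dry friction and Maxwell's equations with Bean's law [12, 18]. Optimality conditions for the latter have been derived by regularization [19]. To our knowledge, it has not been decided whether the solution operator $S$ of (VI) is directionally differentiable, even at smooth controls.

Our first result settles this for constant symmetric $A_k$ on the torus, with constant weights and $y_0=0$. By Theorem 2.9, $S$ is directionally differentiable at all smooth controls if and only if every unit vector $\mathsf e_i$ with $\mathfrak g_i>0$ is a common eigenvector of $A_1,\dots,A_d$. Thus any coupling of a non-smooth component to the other ones destroys differentiability.

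The counterexamples behind this result prescribe the state by a control that acts inside the friction zone. In a superconductor, by contrast, the control is a current in a coil. While the material remains in a fixed critical state, the electric field inside it solves a homogeneous wave equation. One might hope that this rigidity restores differentiability, at least at optimal controls. We therefore consider

$$\left.\begin{aligned}\min_{f\in U}\quad&\tfrac12\|y-y_d\|^2_{L^2((0,T)\times\Omega)}+\tfrac\kappa2\|f\|_U^2\\ \text{s.t.}\quad&\partial_ty_1-\operatorname{div}q+j_c\operatorname{Sgn}y_1\ni f,\quad\partial_tq=\nabla y_1,\quad y=(y_1,q),\end{aligned}\right\}\tag{P}$$

where the control region surrounds $\operatorname{supp}j_c$ at a positive distance.

Our main result, Theorem 3.6, rules out this hope for $d\ge2$, a critical initial equilibrium and $T$ large enough. It provides an arbitrarily small $\bar f\in C_c^\infty$, times $t_0<t_*$ and a compact set $C$ of positive measure with the following property. For every direction vanishing before $t_0$, the cluster points of the difference quotients are exactly the solutions $\eta$ of the linear wave system with one jump

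$$\eta_1(t_*+)=\eta_1(t_*-)^++r\,\eta_1(t_*-)^-\quad\text{on }C,\qquad r:C\to[0,1]\text{ measurable}.\tag{1.1}$$

This is Newton's impact law, and all restitution coefficients occur at the same control. For a suitable $y_d$, the control $\bar f$ is the unique global minimizer of (P). In a suitable smooth direction, the lower Dini derivative of the reduced cost at $\bar f$ is positive, and the upper one is twice as large.

The mechanism is as follows. If $y_1=E\ge0$, the difference quotient with step $\tau$ meets the obstacle $-E/\tau$. The fine shape of this obstacle decides how much of an incoming wave is reflected, and this shape can change as $\tau\searrow0$. For finite-dimensional penalized impacts, the dependence of restitution on the penalization is classical [17]. To produce the required shapes without sources, we show that every nonnegative continuous function on a compact subset of space-time is approximated in measure, and essentially from above, by sums of nonnegative plane waves (Theorem 3.4).

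Section 4 transfers the results to Bean's model. The controls that we construct are special, and we make no claim that they are generic. The stationary problem of [2] is not treated here.

### 1.1. Preliminaries

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\boldsymbol L^2=L^2(\Omega;\mathbb R^n)$, with scalar product $(\cdot,\cdot)_2$, and
$$\mathcal X=L^1(0,T;\boldsymbol L^2),\qquad\mathcal Y=L^2(0,T;\boldsymbol L^2).$$
Further, $v^\pm=\max(\pm v,0)$, $\operatorname{Sgn}=\partial|\cdot|$, $C_+$ denotes the nonnegative continuous functions, and $c$ is a generic constant.

The operator $A$ is skew-adjoint in $\boldsymbol L^2$. Its domain contains $C_c^\infty(\Omega;\mathbb R^n)$, where it acts as in (VI) with constant symmetric matrices $A_k$. For $f\in\mathcal X$, put $\mathcal Lf(t)=\int_0^te^{-(t-s)A}f(s)\,ds$. Then $z=\mathcal Lf$ satisfies

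$$\tfrac12\|z(t)\|_2^2=\int_0^t(f,z)_2\,ds,\tag{1.2}$$

$$(z(t),w)_2=\int_0^t(z,Aw)_2+(f,w)_2\,ds\qquad\forall w\in D(A).\tag{1.3}$$

Identity (1.3), for $w$ in a core and a.e. $t$, determines $z$ in $L^\infty(0,T;\boldsymbol L^2)$; cf. [1]. Indeed, the primitive of the difference of two solutions is a strong solution with zero data.

A solution of (VI) is a function $y=e^{-tA}y_0+\mathcal L(u-j)$ whose multiplier $j$ satisfies

$$|j_i|\le\mathfrak g_i,\qquad j_iy_i=\mathfrak g_i|y_i|\quad\text{a.e.},\quad i=1,\dots,n.\tag{1.4}$$

As $A+\partial\varphi$ is maximal monotone, solutions exist for regular data [4, Chapters II and III]. Since $j$ is bounded, approximation gives existence for all $y_0\in\boldsymbol L^2$ and $u\in\mathcal X$. By (1.2), the solution $y=S(u)$ is unique, and

$$\sup_t\|S(u)(t)-S(\tilde u)(t)\|_2\le\|u-\tilde u\|_{\mathcal X}.\tag{1.5}$$

We set $\eta_h^\tau=(S(u+\tau h)-S(u))/\tau$. The sets of its strong and weak limits in $\mathcal Y$ along sequences $\tau\searrow0$ are denoted by $\mathrm{Cl}_s(u;h)\subset\mathrm{Cl}_w(u;h)$.

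## 2. Sensitivity analysis for (VI)

The following is assumed up to and including Theorem 2.8.

**Assumption 2.1.**

1. The weight $\mathfrak g$ vanishes outside a compact set $K\subset\Omega$.
2. We have $\mathfrak g_1\ge\mathfrak g_*>0$ on a nonempty open set $\omega\subset K$. On the torus, $\omega\subset(0,1)^d$.
3. The vector $\mathsf e_1$ is not an eigenvector of $A_1$.

Fix $t_0\in(0,T)$. Let $Q=[t_0,T]\times K$ and $\mathcal X_0=\{h\in\mathcal X:h=0\text{ on }(0,t_0)\}$. Throughout, $\chi\in C_c^\infty(\Omega)$ equals $1$ near $K$.

**Definition 2.2.** A control $u$ has the *profile* $E$, where $0\le E\in C^\infty(\mathbb R\times\Omega)$, if its state and multiplier satisfy, a.e. on $Q$,
$$j=\mathfrak g,\qquad y_1=E,\qquad y_i\ge1\ \text{ for all }i\ge2\text{ with }\mathfrak g_i\not\equiv0.$$

For $h\in\mathcal X_0$, $s\in(t_0,T)$ and $b\in L^\infty(\Omega)$, we define
$$\mathcal I(h,s,b)(t)=\mathcal Lh(t)+1_{\{t>s\}}\,e^{-(t-s)A}\big(b\,(\mathcal Lh)_1(s)^-\,\mathsf e_1\big).$$
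For $s=t_*$ and $b=(1+r)1_C$, this is the linear wave with the jump (1.1). The map $\mathcal I$ is continuous into $\mathcal Y$ if $h$ converges in $\mathcal X$, $s$ converges, and $b$ converges boundedly in measure.

The first lemma allows us to design a difference quotient and to verify it afterwards.

**Lemma 2.3.** *Let $u$ have the profile $E$, and let $h,\rho\in\mathcal X_0$. Let $m$ vanish outside $Q$ and satisfy $0\le\tau m\le2\mathfrak g_1$. Suppose that $\zeta=\mathcal L(h+\rho+m\mathsf e_1)$ satisfies $E+\tau\zeta_1\ge0$ and $\tau|\zeta|\le1$ on $Q$. Then*
$$\sup_t\|\eta_h^\tau(t)-\zeta(t)\|_2\le2\|\rho\|_{\mathcal X}+\Big(2\iint_Qm\,(E/\tau+\zeta_1)\Big)^{1/2}.$$

*Proof.* Let $(y^\tau,j^\tau)$ belong to $u+\tau h$. Put $z=y+\tau\zeta$ and $\tilde j=j-\tau m\mathsf e_1$. Then
$$\eta_h^\tau-\zeta=(y^\tau-z)/\tau=\mathcal L\big((\tilde j-j^\tau)/\tau-\rho\big),$$
and $\tilde j=j^\tau$ outside $Q$. On $Q$, we have $|\tilde j_i|\le\mathfrak g_i$, and $z_i\ge0$ wherever $\mathfrak g_i>0$. Hence (1.4) gives
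$$(\tilde j-j^\tau)\cdot(y^\tau-z)\le(j^\tau-\tilde j)\cdot z=(j^\tau-\mathfrak g)\cdot z+\tau mz_1\le\tau mz_1.$$
By (1.2), the supremum $D$ in the assertion satisfies $\frac12D^2\le\|\rho\|_{\mathcal X}D+\iint_Q mz_1/\tau$. This implies the claim. ∎

The coupling in Assumption 2.1.3 enters only through the next lemma. It shows that a nonnegative source can raise the first component to $1$ while acting essentially only where this component stays a fixed amount below $1$.

**Lemma 2.4.** *There is $r_0\in(0,1]$, depending only on $A_1$, with the following property. For every $\varepsilon>0$, there are $L>0$, a Lipschitz function $Z:[0,L]\times\mathbb T\to\mathbb R^n$ and bounded functions $M,G\ge0$ such that*
$$\partial_tZ+A_1\partial_xZ=(M+G)\mathsf e_1,\qquad Z(0)=0,\qquad Z(L)=\mathsf e_1,$$
$$Z_1\le(1+r_0)^{-1}\ \text{ on }\{M>0\},\qquad\|G\|_{L^1(0,L;L^2(\mathbb T))}<\varepsilon.$$
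*If $A_1^2\mathsf e_1=\mathsf e_1$ and $\mathsf e_1\cdot A_1\mathsf e_1=0$, one can take $r_0=1$.*

*Proof.* Write $\mathsf e_1=\sum_{k=1}^Nb_k$ with eigenvectors $b_k\ne0$ of $A_1$ and eigenvalues $c_1<\dots<c_N$. Then $N\ge2$, and the numbers $p_k=b_k\cdot\mathsf e_1=|b_k|^2$ sum to $1$. After a substitution $x\mapsto x-\sigma t$, we may assume that $c_1<0<c_N$ and that no $c_k$ vanishes.

Let $\theta$ be the convolution of the uniform probability densities on the intervals $[0,(c_l-c_k)^{-1}]$, $k<l$, and let $[0,L_0]$ be its support. Put $\ell=1/c_N$ and $L=L_0+\ell$. For small $\alpha>0$, define
$$P=\alpha^{-1}1_{[L_0,L]\times[0,\alpha]},\qquad P_k(\xi)=\int_0^LP(t,\xi+c_kt)\,dt.$$
Each $P_k$ is Lipschitz on $\mathbb T$ with mean $\ell$. Moreover, $P_N\equiv\ell$ and
$$P_k\le\Gamma:=\max_l\lceil|c_l|\ell\rceil/|c_l|.$$
Set $B(t,x)=\theta(t)\sum_l(\Gamma-P_l)(x-c_lt)\ge0$. Along a line $x=\xi+c_kt$, the term with $l=k$ integrates to $\Gamma-P_k(\xi)$. Every other term integrates to $\Gamma-\ell$, because one factor of $\theta$ averages it over a full period. So the integral of $B+P$ along each such line equals
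$$\Lambda=\Gamma+(N-1)(\Gamma-\ell)\ge\Gamma.$$
The Lipschitz function
$$Z(t,x)=\Lambda^{-1}\sum_kb_k\int_0^t(B+P)(s,x+c_k(s-t))\,ds$$
therefore solves the system with source $\Lambda^{-1}(B+P)\mathsf e_1$ and has the required end values. Furthermore,
$$\Lambda(1-Z_1(t,x))=\sum_kp_k\int_t^L(B+P)(s,x+c_k(s-t))\,ds.\tag{2.1}$$

Let $\lambda=\min(p_1/|c_1|,p_N/c_N)\le\Gamma/2$ and $c_*=\min(|c_1|,c_N)$. For $t\le L_0$, the term $k=N$ in (2.1) is at least $p_N\ell\ge\lambda$. For $L_0\le t\le L-\alpha/c_*$ and $x\in[0,\alpha]$, the terms $k=1$ and $k=N$ contribute at least
$$\frac{p_1x}{\alpha|c_1|}+\frac{p_N(\alpha-x)}{\alpha c_N}\ge\lambda.$$
Put $G=\Lambda^{-1}P1_{\{t>L-\alpha/c_*\}}$ and $M=\Lambda^{-1}(B+P)-G$. Then $Z_1\le1-\lambda/\Lambda$ on $\{M>0\}$, and the norm of $G$ is at most $\sqrt\alpha/(c_*\Lambda)$. Thus $r_0=\lambda/(\Lambda-\lambda)$ works.

In the special case, $N=2$, $c_2=-c_1=1$ and $p_1=p_2=\frac12$. This gives $\Lambda=1$, $\lambda=\frac12$ and $r_0=1$. ∎

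**Lemma 2.5.** *Let $J\subset(t_0,T)$ be an open interval, $s\in J$, and $O\subset\omega$ open. Let $h\in\mathcal X_0$, let $r:\omega\to(0,r_0]$ be measurable, and let $\varepsilon>0$. Then there are $\rho\in\mathcal X_0$, a bounded $m\ge0$ vanishing outside $J\times O$, a nonempty open interval $J'\Subset J$ and an open set $O'\Subset O$ such that $\zeta=\mathcal L(h+\rho+m\mathsf e_1)$ is continuous on $Q$ and*
$$\zeta_1\le0\ \text{ on }\{m>0\},\qquad\zeta_1>0\ \text{ on }\overline{J'\times O'},$$
$$\|\rho\|_{\mathcal X}+\|\zeta-\mathcal I(h,s,(1+r)1_O)\|_{\mathcal Y}+|O\setminus O'|<\varepsilon.$$

*Proof.* Lemma 5.1 provides $z=\mathcal L(h+\rho_0)$, continuous on $Q$, with $\rho_0\in\mathcal X_0$ arbitrarily small. After adding a suitable small multiple of $(t-t_0)^+\chi\mathsf e_1$, we may assume that $v=z_1(s)$ is nonzero a.e. in $O$. Then $v+(1+r)v^->0$ a.e. in $O$.

Restrict $(1+r)v^-$ to a large compact subset of $O\cap\{v<0\}$, multiply by a constant slightly below $1$, and mollify. This yields $0\le a\in C_c^\infty(O)$, arbitrarily close to $(1+r)1_Ov^-$ in $L^2$, with
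$$v+a/(1+r_0)<0\quad\text{on }\operatorname{supp}a.\tag{2.2}$$
If the approximation is good enough, there is an open set $O'\Subset O\cap\{v+a>0\}$ with $|O\setminus O'|$ as small as we wish. Lemma 5.1 also provides $\tilde z$ on $[s,T]$ with $\tilde z(s)=a\mathsf e_1$ and arbitrarily small residual $\partial_t\tilde z+A\tilde z$.

Now take $Z,M,G$ from Lemma 2.4. For small $\delta>0$, let a superscript $\delta$ denote evaluation at $((t-s)/\delta,x_1/\delta)$. Define
$$\zeta=z+\begin{cases}0,&t\le s,\\aZ^\delta,&s\le t\le s+\delta L,\\ \tilde z(t-\delta L),&t\ge s+\delta L.\end{cases}$$
Put $m=\delta^{-1}aM^\delta$ on the middle interval and $m=0$ elsewhere. On the middle interval, the additional residual is
$$\delta^{-1}aG^\delta\mathsf e_1+\sum_k(\partial_ka)A_kZ^\delta.$$
The $\mathcal X$-norm of the first term is at most $c\|G\|_{L^1L^2}$, with $c$ depending only on $a$. That of the second term is $O(\delta)$. Also, $\zeta\to z+1_{\{t>s\}}\tilde z$ in $\mathcal Y$ as $\delta\to0$. Choosing $z$, $a$, $\tilde z$, $Z$ and $\delta$ in this order gives the asserted estimate.

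On $\{m>0\}$, we have $\zeta_1\le z_1+a/(1+r_0)$, which is negative for small $\delta$ by (2.2). Likewise, $\zeta_1(s+\delta L)=z_1(s+\delta L)+a>0$ on $\overline{O'}$. We take for $J'$ a short interval around $s+\delta L$. ∎

### 2.1. Cluster points of the difference quotients

Let $\mathcal W$ be a family of nonnegative smooth functions on $\mathbb R\times\Omega$ that are bounded together with each derivative. We call $\mathcal W$ *rich* if, for all $F\in C_+(Q)$ and $\sigma>0$, some $W\in\mathcal W$ satisfies

$$W\ge F-\sigma\ \text{ on }Q,\qquad|\{W>F+\sigma\}|+|\operatorname{supp}W\cap\{F=0\}|<\sigma.\tag{2.3}$$

Both sets are understood as subsets of $Q$. Note that no upper bound is imposed on $W$ on the exceptional set.

**Proposition 2.6.** *Let $\mathcal W$ be rich, let $J_0\subset(t_0,T)$ be a nonempty open interval, and let $l\in\mathbb N$ and $0<\varepsilon<|\omega|$. Then there are $t_*\in J_0$, a compact set $C\subset\omega$ with $|\omega\setminus C|<\varepsilon$, and a series $E=\sum_k\tau_kW_k$ with $\tau_k>0$ and $W_k\in\mathcal W$, such that:*

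1. *The series converges uniformly with all derivatives, and $\|E\|_{C^l}\le\varepsilon$.*
2. *The zero set of $E$ in $Q$ is $\{t_*\}\times C$.*
3. *For every control $u$ with profile $E$ and every $h\in\mathcal X_0$, we have $\mathcal N_{r_0}(h)\subset\mathrm{Cl}_s(u;h)$, where*
$$\mathcal N_a(h):=\{\mathcal I(h,t_*,(1+r)1_C):\ r:C\to[0,a]\text{ measurable}\}.$$

*Proof.* Choose $h_k\in\mathcal X_0$ and measurable $r_k:\omega\to(0,r_0]$ such that each element of $\mathcal X_0\times L^1(\omega;[0,r_0])$ is the limit of a subsequence of $(h_k,r_k)$. Put $\varepsilon_k=2^{-k-2}\varepsilon$ and $O_0=\omega$.

*Step 1: Construction.* Suppose that $J_{k-1}$ and $O_{k-1}$ are given, and pick $s_k\in J_{k-1}$. Lemma 2.5, applied to these data and to $h_k,r_k,\varepsilon_k$, yields $\rho_k,m_k,\zeta^k,J',O'$. Choose $\sigma_k\in(0,\varepsilon_k]$ such that $\sigma_k\iint m_k\le\varepsilon_k^2$ and $\zeta_1^k\ge\sigma_k$ on $J'\times O'$. The function
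$$F=(\sigma_k-\zeta_1^k)^++\operatorname{dist}(\cdot,J_{k-1}\times O_{k-1})$$
vanishes on $J'\times O'$ and equals $\sigma_k-\zeta_1^k$ on $\{m_k>0\}$. Take $W_k$ from (2.3) with a very small $\sigma\le\sigma_k$, and let $B_k=\{W_k>F+\sigma\}$. Then
$$W_k+\zeta_1^k\ge0\ \text{ on }Q,\qquad W_k+\zeta_1^k\le2\sigma_k\ \text{ on }\{m_k>0\}\setminus B_k,\qquad\|m_k1_{B_k}\mathsf e_1\|_{\mathcal X}\le\varepsilon_k.\tag{2.4}$$

For small $\sigma$, Fubini's theorem gives a time in $J'$ at which the closed set $\operatorname{supp}W_k$ meets $O'$ in measure less than $\varepsilon_k$. By compactness, there are an open set $O_k\Subset O'$ and a nonempty open interval $J_k\Subset J'$ with
$$|O_{k-1}\setminus O_k|<2\varepsilon_k,\qquad|J_k|<\varepsilon_k,\qquad W_k=0\ \text{ on }J_k\times O_k.$$
Finally, choose $\tau_k\in(0,\varepsilon_k]$ so small that
$$\tau_km_k\le2\mathfrak g_*,\qquad\tau_k\max_Q|\zeta^k|\le1,\qquad\tau_k\|W_k\|_{C^{l+k}}\le\varepsilon_k,\qquad\tau_kW_k\le2^{-k}\tau_i\sigma_i\ \text{ for }i<k.$$

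Let $\{t_*\}=\bigcap_k\overline{J_k}$ and $C=\bigcap_k\overline{O_k}$. Assertion 1 and the bound on $|\omega\setminus C|$ are immediate, and $E$ vanishes on $\{t_*\}\times C$. At every other point of $Q$, we have $W_k\ge\operatorname{dist}(\cdot,J_{k-1}\times O_{k-1})-\sigma_k>0$ for large $k$. This proves assertion 2.

*Step 2: The quotients at the steps $\tau_k$.* The functions $W_i$ with $i<k$ vanish on $\{m_k>0\}$, and $\sum_{i>k}\tau_iW_i\le\tau_k\sigma_k$. By (2.4), $E/\tau_k+\zeta_1^k$ is thus nonnegative on $Q$ and at most $3\sigma_k$ on $\{m_k>0\}\setminus B_k$. Lemma 2.3, with $m=m_k1_{Q\setminus B_k}$ and $\rho=\rho_k+m_k1_{B_k}\mathsf e_1$, gives
$$\sup_t\|\eta_{h_k}^{\tau_k}(t)-\zeta^k(t)\|_2\le(4+\sqrt6)\,\varepsilon_k.$$
Consequently, $\eta_{h_k}^{\tau_k}-\mathcal I(h_k,s_k,(1+r_k)1_{O_{k-1}})\to0$ in $\mathcal Y$. Given $h$ and $r$, extend $r$ by zero and pass to a subsequence with $(h_k,r_k)\to(h,r)$. Assertion 3 now follows from (1.5) and the continuity of $\mathcal I$. ∎

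Conversely, every cluster point obeys an impact law.

**Proposition 2.7.** *Let $u$ have a profile $E$ whose zero set in $Q$ is $\{t_*\}\times C$, where $t_*\in(t_0,T)$ and $C\subset\omega$. Then $\mathrm{Cl}_w(u;h)\subset\mathcal N_1(h)$ for all $h\in\mathcal X_0$. If $v:=(\mathcal Lh)_1(t_*)\ge0$ a.e. on $C$, then $\eta_h^\tau\to\mathcal Lh$ in $\mathcal Y$.*

*Proof.* Let $\eta^\tau=\eta_h^\tau\rightharpoonup\eta$ along a sequence $\tau\searrow0$. We pass to subsequences without relabeling.

*Step 1: The form of the limit.* We have $\eta^\tau=\mathcal L(h+m^\tau)$, where $m^\tau=(j-j^\tau)/\tau$ vanishes outside $Q$ and has nonnegative components. If $m_i^\tau>0$, then $y_i^\tau\le0$ by (1.4). Hence
$$m^\tau\cdot\eta^\tau\le-m^\tau\cdot y/\tau\le0.\tag{2.5}$$
By (1.2) and (1.5), $\iint m^\tau\cdot y\le\tau\|h\|_{\mathcal X}^2$. By (1.3) with $w=\chi\mathsf e_1$, we also have $\iint m_1^\tau\le c$. It follows that $m_i^\tau\to0$ in $L^1$ for $i\ge2$, and that $m_1^\tau$ converges weakly-$*$ to $\delta_{t_*}\otimes\mu$ for a measure $\mu\ge0$ on $C$.

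For $w$ in the core $\mathcal D$ of Lemma 5.1 and a.e. $t$, (1.3) yields
$$(\eta(t),w)_2=\int_0^t(\eta,Aw)_2+(h,w)_2\,ds+1_{\{t>t_*\}}\int w_1\,d\mu.$$
As $\eta$ is bounded in $\boldsymbol L^2$, the jump is bounded by $c\|w\|_2$. So $\mu$ has a density in $L^2$, and
$$\eta(t)=\mathcal Lh(t)+1_{\{t>t_*\}}e^{-(t-t_*)A}(\mu\mathsf e_1).$$
By (1.3), $\eta^\tau(t)\rightharpoonup\eta(t)$ for every $t\ne t_*$. Moreover, (1.2) and (2.5) give
$$\limsup\tfrac12\|\eta^\tau(t)\|_2^2\le\int_0^t(h,\eta)_2\,ds.$$
The right-hand side equals $\frac12\|\eta(t)\|_2^2$ if $t<t_*$ or $\mu=0$. In these cases, the convergence is strong.

*Step 2: $\mu\le2v^-$.* For $\psi\in C_c^\infty(\Omega)$, Lemma 5.1 and (1.3) give
$$\psi\eta^\tau=\mathcal L\Big(\psi(h+m^\tau)+\sum_k(\partial_k\psi)A_k\eta^\tau\Big).$$
For $t_1<t_*<t_2$, we infer from (1.2) and (2.5) that
$$\|\psi\eta^\tau(t_2)\|_2^2\le\|\psi\eta^\tau(t_1)\|_2^2+c\int_{t_1}^{t_2}(1+\|h\|_2)\,dt.$$
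Let $\tau\to0$ and then $t_1,t_2\to t_*$. We obtain $\int\psi^2(v+\mu)^2\le\int\psi^2v^2$ for all $\psi$, and therefore $\mu\le2v^-$.

*Step 3: $\mu\ge v^-$ on $C$.* On $\{y_1^\tau<0\}\cap([t_0,T]\times C)$, we have $m_1^\tau\ge2\mathfrak g_*/\tau$. This set thus has measure at most $c\tau$. Choose $t_\tau\in(t_*,t_*+\tau^{3/4})$ at which its slice has measure at most $c\tau^{1/4}$.

Since $E$ is smooth and nonnegative, $E(t,x)\le c(t-t_*)^2$ for $x\in C$. Outside the slice, we therefore have $\eta_1^\tau(t_\tau)\ge-c\tau^{1/2}$ on $C$. So a weak $L^2$-limit $\tilde v$ of $\eta_1^\tau(t_\tau)$ is nonnegative on $C$. For $\psi\ge0$, (1.3) gives
$$\int\psi\,\eta_1^\tau(t_2)\ge\int\psi\,\eta_1^\tau(t_\tau)-c\int_{t_*}^{t_2}(1+\|h\|_2)\,dt.$$
In the limit, $v+\mu\ge\tilde v$, and hence $\mu\ge v^-$ on $C$.

Altogether, $\mu=(1+r)v^-1_C$ with $0\le r\le1$. If $v\ge0$ on $C$, then $\mu=0$, and Step 1 gives the last assertion. ∎

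### 2.2. Directional differentiability

**Theorem 2.8.** *Let Assumption 2.1 hold with $\mathfrak g\in C^\infty$, and let $y_0=0$. Then there are $u\in C^\infty([0,T]\times\Omega;\mathbb R^n)$ with compact spatial support, $t_*\in(t_0,T)$ and a compact set $C\subset\omega$ of positive measure such that*
$$\mathcal N_{r_0}(h)\subset\mathrm{Cl}_s(u;h)\subset\mathrm{Cl}_w(u;h)\subset\mathcal N_1(h)\qquad\forall h\in\mathcal X_0.$$
*In particular, $\eta_h^\tau$ converges strongly if $(\mathcal Lh)_1(t_*)\ge0$ a.e. on $C$, and otherwise it does not converge weakly.*

*Proof.* The nonnegative functions in $C_c^\infty(\mathbb R\times\Omega)$ form a rich family. To see this, extend $F$ continuously and approximate it from below by smooth functions supported in $\{F>0\}$. Let $E$ be given by Proposition 2.6.

Choose smooth $\theta_1,\theta_2:[0,T]\to[0,1]$ vanishing near $0$, with $\theta_1=1$ on $[t_0,T]$ and $\theta_2=1$ on $\operatorname{supp}\theta_1$. Then $y=\theta_1\chi\,(E,1,\dots,1)$ and $j=\theta_2\mathfrak g$ satisfy (1.4). So $u=\partial_ty+Ay+j$ has the profile $E$, and Propositions 2.6 and 2.7 apply. ∎

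**Theorem 2.9.** *Let $\Omega=\mathbb T^d$, let $\mathfrak g$ be constant, and let $y_0=0$. The following are equivalent:*

1. *Every $\mathsf e_i$ with $\mathfrak g_i>0$ is an eigenvector of each of $A_1,\dots,A_d$.*
2. *The map $S:\mathcal X\to\mathcal Y$ is directionally differentiable at every $u\in C([0,T]\times\mathbb T^d;\mathbb R^n)$.*
3. *For all smooth $u$ and $h$, the quotients $\eta_h^\tau$ converge weakly in $\mathcal Y$.*

*Proof.* Assume 1. Since the $A_k$ are symmetric, each component with $\mathfrak g_i>0$ solves a scalar inclusion $\partial_ty_i+a^i\cdot\nabla y_i+\mathfrak g_i\operatorname{Sgn}y_i\ni u_i$ with $a^i\in\mathbb R^d$. The remaining components solve a linear system. For continuous $u$ and $h$, we apply Lemma 5.2 to $y_i/\mathfrak g_i$ along each characteristic. The quotients of $y_i$ converge pointwise and are bounded by $T\|h\|_\infty$, so they converge in $L^2$. By (1.5) and density, this extends to all $h\in\mathcal X$. Thus 2 holds, and 2 clearly implies 3.

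If 1 fails, Assumption 2.1 holds after relabeling, with $K=\mathbb T^d$. Apply Theorem 2.8 to $h=-\theta(t)\mathsf e_1$, where $\theta$ is smooth, zero on $[0,t_0]$ and positive afterwards. Then $(\mathcal Lh)_1(t_*)<0$, so 3 fails. ∎

**Remark 2.10.** The closest earlier negative results for evolution VIs are of a different nature. The example in [7] concerns norms with at least half a time derivative, and the solution map there is directionally differentiable into $L^2$. The examples in [5] use obtuse corners and Lipschitz inputs. In Theorem 2.9, the data are smooth, the topology is weak, and the non-smoothness may be a single absolute value.

## 3. Remote controls and problem (P)

**Assumption 3.1.**

1. The set $\Omega\subset B(0,R)\subset\mathbb R^d$ is a Lipschitz domain, $d\ge2$, and $T>4R$.
2. The function $0\le j_c\in L^\infty(\Omega)$ vanishes outside a compact set $K\subset\Omega$. It is bounded away from zero on a nonempty open set $\omega\subset K$.
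3. The control region $\omega_c$ is open, with $\overline{\omega_c}\subset\Omega\setminus K$. It surrounds $K$ in the sense that $\operatorname{supp}\nabla\chi\subset\omega_c$ for some $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$.
4. The initial state is $y_0=(0,q_0)$, where $q_0\in L^2(\Omega;\mathbb R^d)$ and $\operatorname{div}q_0=j_c$.
5. We have $\kappa>0$ and $U=H^l((0,T)\times\omega_c)$ for some integer $l\ge0$. Controls are extended by zero.

The constraint in (P) is (VI) with $u=f\mathsf e_1$, $\mathfrak g=j_c\mathsf e_1$ and
$$A(y_1,q)=(-\operatorname{div}q,-\nabla y_1),\qquad D(A)=H_0^1(\Omega)\times H(\operatorname{div}).$$
Assumption 2.1 holds, and Lemma 2.4 gives $r_0=1$. The state $y_0$ is an equilibrium with the critical multiplier $j_c$. Since a profile must now solve the homogeneous wave equation in $\omega$, we need a rich family of such solutions.

### 3.1. Approximation by nonnegative plane waves

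In this subsection, $Q\subset\mathbb R^{1+d}$ is any compact set, with points $X=(t,x)$. Let $\mathcal P$ be the set of finite sums
$$\sum_if_i(t-\vartheta_i\cdot x),\qquad|\vartheta_i|=1,\quad0\le f_i\in C_c^\infty(\mathbb R).$$
Define $\mathcal P_0$ in the same way with $f_i\in C_+(\mathbb R)$. For bounded nonnegative measurable functions on a compact set, we use two measures of error:
$$\mathsf D_0(F,W)=\int\min(|F-W|,1)+|\{W>0=F\}|,$$
$$\mathsf D_1(F,W)=\sup(F-W)^++|\{W>0=F\}|.$$
Let $\mathsf D$ be either of them. It satisfies the triangle inequality, and for bounded $H\ge0$,
$$\mathsf D(F+F',W+W')\le\mathsf D(F,W)+\mathsf D(F',W'),\qquad\mathsf D(HF,HW)\le\max(1,\sup H)\,\mathsf D(F,W).$$
Also, $\mathsf D(F,W_k)\to0$ if $W_k\le F$ and $W_k\to F$ uniformly.

We begin in two variables. Let $\mathcal R$ consist of the finite sums $\sum_iw_i(\beta+s_i\xi)$ with $w_i\in C_+(\mathbb T)$ and $s_i\in\mathbb R$. The lines in the next proof are a variant of Keich's dyadic version [13] of the Perron tree.

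**Lemma 3.2.** *Let $\Xi$ be a compact interval, and let $g\in C_+(\Xi)$ be monotone. Then $\inf_{w\in\mathcal R}\mathsf D(g,w)=0$ on $\mathbb T\times\Xi$.*

*Proof.* The class $\mathcal R$ is invariant under affine changes of $\xi$, so we may assume that $g$ is nonincreasing. For $a\in\mathbb Z\times\{0,1\}^N$ and $\nu\ge1$, set
$$p_a(\xi)=\sum_{k=0}^Na_k2^{-k}\Big(1-\frac{k\xi}N\Big),\qquad w_N(\beta,\xi)=\sum_a\Big(1-\frac{2^N}\nu|\beta-p_a(\xi)|\Big)^+.$$
Then $w_N\in\mathcal R$, and its mean in $\beta$ is $\nu$. In lexicographic order, the increments of $p_a(\xi)$ have the form
$$2^{-N}\Big(1-\frac{k\xi}N\Big)+\frac\xi N\sum_{i=k+1}^N2^{-i}(i-k),\qquad0\le k\le N.$$
We record three properties.

(a) For $0\le\xi<1$, the increments are at least $2^{-N}(1-\xi)$. Hence $w_N\le1+2\nu/(1-\xi)$.

(b) For $\xi\le0$, the increments are at most $2^{-N}(1+|\xi|)$, and $p_a$ runs from $-\infty$ to $\infty$. Hence $w_N\ge\frac12$ if $\nu\ge1+|\xi|$.

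(c) For $\xi>1$, put $k=\lfloor N/\xi\rfloor$. Then $-(i-k)\xi/N\le1-i\xi/N\le0$ for $i>k$. Modulo $1$, the points $p_a(\xi)$ thus lie in $2^k$ intervals of length $2^{1-k}\xi/N$. It follows that
$$|\{w_N(\cdot,\xi)>0\}|\le2\xi/N+2^{1+k-N}\nu\to0.$$
By dominated convergence, $|\{w_N>0,\ \xi\ge1\}|\to0$ in $\mathbb T\times\Xi$.

*The case $\mathsf D_1$.* If $g\equiv0$, or if $g>0$ in the interior of $\Xi$, the constant $\max g$ will do. Otherwise, given $\varepsilon>0$, we normalize so that $0\in\Xi$, $g(0)\le\varepsilon$ and $\{g=0\}=\Xi\cap[1,\infty)$. For a fixed large $\nu$, (b) and (c) give $\limsup_N\mathsf D_1(g,2(\max g)w_N)\le\varepsilon$.

*The case $\mathsf D_0$.* The function $g$ is a uniform limit from below of positive combinations of indicators of sets $\{g>\lambda\}$. It therefore suffices to approximate $1_{\{\xi<1\}}$ when $\min\Xi=0$.

Take $\nu=1$ and $\tilde w_N(\beta,\xi)=w_N(N\beta,\xi)\in\mathcal R$. These functions have mean $1$ over each period $1/N$. By (a), $\tilde w_N\rightharpoonup1$ in $L^2(\mathbb T\times[0,1-\varepsilon])$. By (c), we can pass to a subsequence with $\sum_N|\{\tilde w_N>0,\ \xi\ge1\}|<\varepsilon$. Mazur's lemma gives a finite convex combination $w$ of its members with $\mathsf D_0(1_{\{\xi<1\}},w)\le4\varepsilon$. ∎

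Let
$$\mathcal F=\{F\in C_+(Q):\inf_{W\in\mathcal P_0}\mathsf D(F,W)=0\}.$$
This is a convex cone. It contains every $F\in C_+(Q)$ with $\inf_{G\in\mathcal F}\mathsf D(F,G)=0$.

**Lemma 3.3.** *Let $H\in C_+(Q)$. Let $\gamma$ be a $C^1$ curve in $\mathbb R^{1+d}$, defined on an open interval, such that $\gamma(s)$ and $\gamma'(s)$ are always linearly independent. If $H\,f(\gamma(s)\cdot X)\in\mathcal F$ for all $s$ and all $f\in C_+(\mathbb R)$, then*
$$H\,f(\gamma(s)\cdot X)\,g(\gamma'(s)\cdot X)\in\mathcal F\qquad\text{for all }s\text{ and all }f,g\in C_+(\mathbb R).$$

*Proof.* Call $g$ admissible if the conclusion holds for this $g$ and all $s,f$. Let $k\in C_+(\mathbb R)$ be such that $(k-\varepsilon)^+$ is admissible for every $\varepsilon>0$. We claim that $kg$ is admissible for every monotone $g\in C_+(\mathbb R)$.

Fix $s$ and $f$, and put $G=H\,f(\gamma(s)\cdot X)\,k(\gamma'(s)\cdot X)$. For a large interval $\Xi$ and $0<\delta\le1$, define
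$$\Phi_\delta:Q\to\mathbb T\times\Xi,\qquad\Phi_\delta(X)=\big(\gamma(s)\cdot X/\delta,\ \gamma'(s)\cdot X\big).$$
By linear independence, $|\Phi_\delta^{-1}(B)|\le c|B|$ for all Borel sets $B$, uniformly in $\delta$. Hence, for $w=\sum_iw_i(\beta+s_i\xi)\in\mathcal R$,
$$\mathsf D\big(G\,g(\gamma'(s)\cdot X),\ G\,w\circ\Phi_\delta\big)\le c\,\mathsf D(g,w),$$
with $c$ independent of $w$ and $\delta$. By Lemma 3.2, we can fix $w$ so that the right-hand side is small.

Write $\gamma_i=\gamma(s+\delta s_i)$ and $\gamma_i'=\gamma'(s+\delta s_i)$. By the assumption on $k$,
$$G_\delta=H\sum_i\big(f(\gamma_i\cdot X)-\varepsilon\big)^+\big(w_i(\gamma_i\cdot X/\delta)-\varepsilon\big)^+\big(k(\gamma_i'\cdot X)-\varepsilon\big)^+\in\mathcal F.$$
As $\delta\to0$, we have $\gamma_i\cdot X/\delta=\gamma(s)\cdot X/\delta+s_i\gamma'(s)\cdot X+o(1)$ uniformly on $Q$. For small $\delta$, each truncated factor therefore lies below the corresponding factor of $G\,w\circ\Phi_\delta$, and within $2\varepsilon$ of it. Thus $0\le G\,w\circ\Phi_\delta-G_\delta\le c_w\varepsilon$, which proves the claim.

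Nonnegative constants are admissible by hypothesis. By the claim, so are monotone functions, and then also products of two monotone functions. These products include all hat functions. Every $g\in C_+(\mathbb R)$ is a locally uniform limit from below of nonnegative combinations of hat functions, so it is admissible. ∎

**Theorem 3.4.** *Let $d\ge2$, and let $Q\subset\mathbb R^{1+d}$ be compact. For every $F\in C_+(Q)$ and every $\sigma>0$, there is $W\in\mathcal P$ satisfying (2.3).*

*Proof. Step 1.* Let $\ell=(\ell_0,\ell')$ with $|\ell_0|<|\ell'|$. Since $d\ge2$, we can write $\ell'=\ell_0\vartheta+b\vartheta^\perp$ with orthonormal $\vartheta,\vartheta^\perp$ and $b>0$. The curve
$$\gamma(s)=e^{\ell_0s}(1,\ \vartheta\cos bs+\vartheta^\perp\sin bs)$$
satisfies $f(\gamma(s)\cdot X)\in\mathcal P_0$ and $\gamma'(0)=\ell$. Lemma 3.3 gives $g(\ell\cdot X)\in\mathcal F$ for all $g\in C_+(\mathbb R)$.

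*Step 2.* Number the coordinates as $X_k=x_k$ for $k\le d$ and $X_{d+1}=t$, with unit vectors $\mathsf n_k$. We claim that
$$f_1(X_1)\cdots f_{k-1}(X_{k-1})\,f_k(\ell\cdot X)\in\mathcal F$$
for all $\ell$ near $\mathsf n_k$ and all $f_i\in C_+(\mathbb R)$. For $k=1$, this is Step 1. The passage from $k$ to $k+1$ is Lemma 3.3, with $H=f_1\cdots f_{k-1}$ and $\gamma(s)=\mathsf n_k+s\ell$, where $\ell$ is near $\mathsf n_{k+1}$ and $|s|$ is small.

Thus $\mathcal F$ contains all tensor products of nonnegative continuous functions. A fine tensor product partition of unity shows that $\mathcal F=C_+(Q)$, for both choices of $\mathsf D$.

*Step 3.* Using $\mathsf D_0$, choose $W^0\in\mathcal P_0$ such that
$$B=\{|W^0-F|>\sigma/3\}\cup\{W^0>0=F\}$$
has measure less than $\sigma/4$. The function $F^1=(F-W^0-\sigma/3)^+$ vanishes outside $B$. Choose $W^1\in\mathcal P_0$ with $\mathsf D_1(F^1,W^1)<\sigma/4$. Then $\tilde W=W^0+W^1\ge F-7\sigma/12$ on $Q$. Outside a set of measure less than $\sigma/2$, we have $\tilde W\le F+\sigma/3$, and $\tilde W=0$ wherever $F=0$.

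Finally, replace each $f_i$ in $\tilde W$ by a nonnegative function in $C_c^\infty(\{f_i>0\})$ that lies below $f_i$ and is uniformly close to it on the relevant compact interval. The resulting $W\in\mathcal P$ satisfies $F-\sigma\le W\le\tilde W$ on $Q$ and $\operatorname{supp}W\subset\{\tilde W>0\}$. This gives (2.3). ∎

**Remark 3.5.** The $\mathsf D_1$-part of the proof is an analogue, for light-like slabs, of the efficient covering theorem of Davies [9]. See Falconer [11] and Chang, McDonald and Taylor [6] for related results. Those results concern sets. For Lemma 2.3, we also need the control of values provided by $\mathsf D_0$.

### 3.2. Non-differentiability at a global minimizer

We write $\mathcal J$ for the reduced cost of (P) and identify a scalar control $f$ with $f\mathsf e_1$.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $t_0\in(2R,T-2R)$, $k\in\mathbb N$ and $0<\varepsilon<|\omega|$. Then there are $\bar f\in C_c^\infty((0,T)\times\omega_c)$ with $\|\bar f\|_{C^k}\le\varepsilon$, a time $t_*\in(t_0,T)$ and a compact set $C\subset\omega$ with $|\omega\setminus C|<\varepsilon$ such that the following holds.*

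1. *For every $h\in\mathcal X_0$,*
$$\mathrm{Cl}_s(\bar f;h)=\mathrm{Cl}_w(\bar f;h)=\mathcal N_1(h).$$
2. *There is $\bar h\in C_c^\infty((0,T)\times\omega_c)\cap\mathcal X_0$ with $(\mathcal L\bar h)_1(t_*)<0$ on $C$. In particular, $S$ is not weakly directionally differentiable at $\bar f$ in the direction $\bar h$.*
3. *There is $y_d$, with $y_d-y_0$ smooth, for which $\bar f$ is the unique global minimizer of (P) and*
$$\limsup_{\tau\searrow0}\frac{\mathcal J(\bar f+\tau\bar h)-\mathcal J(\bar f)}\tau=2\liminf_{\tau\searrow0}\frac{\mathcal J(\bar f+\tau\bar h)-\mathcal J(\bar f)}\tau>0.$$

*Proof. Step 1: Generating free waves.* Let $V$ be a smooth solution of $\Box V=\partial_t^2V-\Delta V=0$ in $\mathbb R\times\Omega$ that vanishes up to some positive time. Put $\Phi=\int_0^tV\,ds$. Then $\Box\Phi=0$, and
$$\Box(\chi\Phi)=-2\nabla\chi\cdot\nabla\Phi-\Phi\Delta\chi$$
has its spatial support in $\omega_c$. Fix $0<\delta<\operatorname{dist}(\omega_c,K\cup\partial\Omega)$ and a smooth $\theta$ that equals $1$ on $[0,T-\delta]$ and vanishes near $T$. Set
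$$f_V=\theta\,\Box(\chi\Phi)\in C_c^\infty((0,T)\times\omega_c).$$
By the finite speed of propagation, $\mathcal Lf_V$ differs from $(\partial_t(\chi\Phi),\nabla(\chi\Phi))$ by a smooth function that vanishes near $K\cup\partial\Omega$. Hence $\mathcal Lf_V$ is smooth, and $(\mathcal Lf_V)_1=V$ on $[0,T]\times K$.

*Step 2: The control.* On $Q$, the phases $t-\vartheta\cdot x$ lie in a compact subset of $(t_0-R,\infty)$. By Theorem 3.4 and a cut-off, the members of $\mathcal P$ with all $f_i$ supported in $(t_0-R,\infty)$ form a rich family. They vanish in $\Omega$ for $t\le t_0-2R$.

Apply Proposition 2.6 to this family with $J_0=(t_0+2R,T)$. The resulting $E\ge0$ solves the wave equation and is as small in $C^{k+1}$ as we wish. Put $\bar f=f_E$. Then $\bar y=y_0+\mathcal L\bar f$ solves (VI) with the multiplier $j_c\mathsf e_1$, because $\bar y_1=E\ge0$ on $[0,T]\times K$. So $\bar f$ has the profile $E$. As $r_0=1$, assertion 1 follows from Propositions 2.6 and 2.7.

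For assertion 2, take $\bar h=f_V$ with $V=-g(t-x_1)$, where $g$ is smooth, zero on $(-\infty,t_0+R]$ and positive elsewhere. In $\Omega$, this wave vanishes for $t\le t_0$ and is negative at $t_*$.

*Step 3: Optimality.* Let $\psi\in C_c^\infty(\Omega)$ equal $1$ on $K$ and $0$ on $\omega_c$. Define
$$p=\Big((T-t)\psi-\kappa\sum_{|\alpha|\le l}(-1)^{|\alpha|}\partial^{2\alpha}\bar f\Big)\mathsf e_1,\qquad y_d=\bar y+\partial_tp+Ap.$$
Since $p(T)=0$, we have $(\bar y-y_d,\mathcal Lw)_{\mathcal Y}=\int_0^T(p,w)_2\,dt$ for all $w\in\mathcal X$. Let $f\in U$ have the state $y$ and the multiplier $j$. Then $y-\bar y=\mathcal L((f-\bar f+j_c-j_1)\mathsf e_1)$, and expanding the squares gives
$$\mathcal J(f)-\mathcal J(\bar f)=\int_0^T\!\!\int_K(T-t)(j_c-j_1)+\tfrac12\|y-\bar y\|_{\mathcal Y}^2+\tfrac\kappa2\|f-\bar f\|_U^2.\tag{3.1}$$
As $j_1\le j_c$, the control $\bar f$ is the unique global minimizer.

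Finally, the difference quotient of $\mathcal J$ equals
$$(\bar y-y_d,\eta_{\bar h}^\tau)_{\mathcal Y}+\kappa(\bar f,\bar h)_U+O(\tau).$$
Along a sequence with $\eta_{\bar h}^\tau\rightharpoonup\mathcal I(\bar h,t_*,(1+r)1_C)$, it converges to
$$(T-t_*)\int_C(1+r)\,(\mathcal L\bar h)_1(t_*)^-\,dx.$$
By assertion 1, its lower and upper limits correspond to $r\equiv0$ and $r\equiv1$. ∎

## 4. Application to the time-dependent Bean model

In a bounded Lipschitz domain $\Omega_3\subset\mathbb R^3$, with unit permittivity and permeability, Bean's model reads

$$\partial_t\boldsymbol e-\operatorname{curl}\boldsymbol b+\boldsymbol j=\boldsymbol f,\qquad\partial_t\boldsymbol b+\operatorname{curl}\boldsymbol e=\boldsymbol g,\qquad\boldsymbol e\times\boldsymbol n=0\ \text{ on }\partial\Omega_3.\tag{4.1}$$

It is completed either by the componentwise law of [2] or by the Euclidean law of [18, 19]:

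$$|\boldsymbol j_i|\le j_c,\qquad\boldsymbol j_i\boldsymbol e_i=j_c|\boldsymbol e_i|,\qquad i=1,2,3,\tag{4.2}$$

$$|\boldsymbol j|\le j_c,\qquad\boldsymbol j\cdot\boldsymbol e=j_c|\boldsymbol e|.\tag{4.3}$$

The operator $\mathcal A(\boldsymbol e,\boldsymbol b)=(-\operatorname{curl}\boldsymbol b,\operatorname{curl}\boldsymbol e)$ is skew-adjoint with domain $\boldsymbol H_0(\operatorname{curl})\times\boldsymbol H(\operatorname{curl})$. The well-posedness argument of Section 1.1 covers both laws.

**Corollary 4.1.** *Consider (4.1) and (4.2) with zero initial fields and $0\le j_c\in C_c^\infty(\Omega_3)$, $j_c\not\equiv0$. For all $0<t_0<T$, there are a smooth control $u=(\boldsymbol f,\boldsymbol g)$, a time $t_*\in(t_0,T)$ and a compact set $C$ of positive measure such that*
$$\mathrm{Cl}_s(u;h)=\mathrm{Cl}_w(u;h)=\mathcal N_1(h)\qquad\forall h\in\mathcal X_0.$$
*In particular, the solution operator is not weakly directionally differentiable at $u$.*

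*Proof.* The coefficient of $\partial_2$ in $\mathcal A$ maps $\mathsf e_1$ to $-\mathsf e_6$ and $\mathsf e_6$ to $-\mathsf e_1$. After relabeling the variables, Theorem 2.8 applies with $r_0=1$. The direction $h=-(\partial_t+\mathcal A)((t-t_0)^+\chi\mathsf e_1)$ satisfies $(\mathcal Lh)_1(t_*)<0$ on $C$. ∎

We next treat a superconducting wire between two conducting plates that initially carries its critical current. Under Assumption 3.1 with $d=2$, let $\Omega_3=\Omega\times(0,1)$, let $j_c$ be independent of $x_3$, and put
$$\iota(y_1,q)=\big((0,0,y_1),(-q_2,q_1,0)\big).$$
We consider
$$\left.\begin{aligned}\min_{\boldsymbol f\in\boldsymbol U}\quad&\tfrac12\|(\boldsymbol e,\boldsymbol b)-(\boldsymbol e_d,\boldsymbol b_d)\|^2_{L^2((0,T)\times\Omega_3)}+\tfrac\kappa2\|\boldsymbol f\|_{\boldsymbol U}^2\\ \text{s.t.}\quad&(4.1)\text{ with }\boldsymbol g=0,\quad(\boldsymbol e,\boldsymbol b)(0)=\iota y_0,\end{aligned}\right\}\tag{P$_{\rm Bean}$}$$
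where $\boldsymbol U=H^l((0,T)\times\omega_c\times(0,1);\mathbb R^3)$.

**Corollary 4.2.** *Let $\bar f$, $\bar h$ and $y_d$ be as in Theorem 3.6, and let $(\boldsymbol e_d,\boldsymbol b_d)=\iota y_d$. For either law (4.2) or (4.3), the smooth divergence-free current $(0,0,\bar f)$ is the unique global minimizer of* (P$_{\rm Bean}$)*. At this control and in the direction $(0,0,\bar h)$, the strong and the weak cluster points of the difference quotients of the state both form the set $\iota\,\mathcal N_1(\bar h)$. The reduced cost has no directional derivative in this direction.*

*Proof.* The map $\iota$ is an isometry that takes $D(A)$ into $D(\mathcal A)$, with $\mathcal A\iota=\iota A$. When $\boldsymbol e$ and $\boldsymbol j$ are parallel to the third axis, both laws reduce to $\boldsymbol j_3\in j_c\operatorname{Sgn}\boldsymbol e_3$. By uniqueness, the state belonging to a current $(0,0,f)$ that is independent of $x_3$ is $\iota S(f)$. The statements on difference quotients thus follow from Theorem 3.6.

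For arbitrary $\boldsymbol f\in\boldsymbol U$, repeat the derivation of (3.1) with the adjoint state $\iota p$. The first term on the right becomes the integral of $(T-t)(j_c-\boldsymbol j_3)$, which is nonnegative for both laws. ∎

**Remark 4.3.** Suppose that (4.1) and (4.2) are discretized by the implicit Euler method, and that $\mathcal A$ is replaced by its Yosida approximation. By [2, Theorem 2.10], the resulting solution operator is directionally differentiable at every control. Corollaries 4.1 and 4.2 show that the time-dependent model does not share this property.

Moreover, in our examples $E>0$ a.e. on $Q$. The pointwise cone of [2, (2.27)] then imposes no constraint after $t_0$, and its formal analogue would predict the derivative $\mathcal Lh$. By Proposition 2.7, this function is not even a weak cluster point unless $(\mathcal Lh)_1(t_*)\ge0$ a.e. on $C$.

## 5. Appendix

**Lemma 5.1.** *Let $\mathcal D$ be the set of all $w\in D(A)$ that are continuous near $K$.*

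1. *For $\psi\in C_c^\infty(\Omega)$ and $w\in D(A)$, we have $\psi w\in D(A)$ and $A(\psi w)=\psi Aw+\sum_k(\partial_k\psi)A_kw$. Moreover, $\mathcal D$ is a core of $A$.*
2. *For $s\in[0,T)$, $w\in\mathcal D$, $f\in L^1(s,T;\boldsymbol L^2)$ and $\varepsilon>0$, there is a continuous piecewise affine $z:[s,T]\to\mathcal D$ with $z(s)=w$ and $\|\partial_tz+Az-f\|_{L^1(s,T;\boldsymbol L^2)}<\varepsilon$.*

*Proof.* By skew-adjointness, $Aw=\sum_kA_k\partial_kw$ in the sense of distributions for all $w\in D(A)$. The mollifications $(\psi w)_\delta\in C_c^\infty$ therefore converge in the graph norm, which proves the product rule. The functions $(1-\chi)w+(\chi w)_\delta\in\mathcal D$ converge to $w$ in the same norm.

For assertion 2, we may assume that $f$ is $C^1$ in time. The exact solution then belongs to $C^1([s,T];\boldsymbol L^2)\cap C([s,T];D(A))$. Interpolate it on a fine grid, and approximate all nodal values except the first by elements of $\mathcal D$. ∎

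The last lemma builds on the directional differentiability of the one-dimensional reflection map, for which see Mandelbaum and Massey [14].

**Lemma 5.2.** *Let $f,h\in C([0,T])$, and let $y^\tau$ solve $\dot y+\operatorname{Sgn}y\ni f^\tau:=f+\tau h$ with $y(0)=0$. For every $t$, the function $\tau\mapsto y^\tau(t)$ has a right derivative at $0$.*

*Proof.* Partition $[0,T]$ into finitely many intervals on each of which $f\ge-\frac12$ or $f\le\frac12$. By induction and symmetry, it suffices to treat an interval $[a,b]$ with $f\ge-\frac12$, assuming the assertion at $t=a$.

Extend $f$ and $h$ from $[a,b]$ to $\mathbb R$ by their end values. For small $\tau$, the function
$$G_\tau(t)=y^\tau(a)+\int_a^t(f^\tau+1)$$
has slope at least $\frac14$. By the implicit function theorem, its unique zero $\sigma_\tau$ has a right derivative at $\tau=0$. So does $s_\tau=\min(t,\max(a,\sigma_\tau))$ for fixed $t\in[a,b]$.

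The solution follows $G_\tau$ while it is negative. Afterwards, since $f^\tau>-1$, it is the reflection at zero of a primitive of $f^\tau-1$. Thus
$$y^\tau(t)=\min(0,G_\tau(t))+\max\Big\{y^\tau(a)^++\int_{s_\tau}^t(f^\tau-1),\ \max_{0\le\lambda\le1}\int_{t-\lambda(t-s_\tau)}^t(f^\tau-1)\Big\}.$$
As a function of $\lambda$, the last integral has a right derivative at $\tau=0$ in $C([0,1])$, because $f$ and $h$ are uniformly continuous. The maximum functional on $C([0,1])$ is convex and Lipschitz, hence Hadamard directionally differentiable. The chain rule completes the proof. ∎
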